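# How far the greedy algorithm goes in classical-quantum channel coding

Claude

*Autonomous unpublished manuscript*

## Contents

1. Channel coding function and greedy algorithm
2. Guarantee for the greedy algorithm
3. Counter-examples to the ratio $1-e^{-1}$

# 1 Channel coding function and greedy algorithm

For one use of a classical channel, choosing codewords greedily achieves a fraction $1-e^{-1}\simeq 0.632$ of the best success probability [4]. Fermé [6] leaves open whether this remains true for quantum outputs. We show that it does not, even for pure real states. With ties broken by the order of the inputs, the worst-case ratio over all classical-quantum channels lies strictly between $0.5$ and $0.5091$.

## 1.1 Definitions and known properties

A channel is a family $W=(W_x)_{x\in X}$ of density matrices, indexed by a finite ordered set. We will also use the following function for positive semidefinite matrices of arbitrary trace.

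**Definition 1.1** (Channel Coding Function). We set $f_W(\emptyset)=0$, and otherwise
$$f_W(S):=\max_{\text{POVM }(\Lambda_x)_{x\in S}}\ \sum_{x\in S}\operatorname{Tr}(\Lambda_xW_x).$$
We write $f_W(x|S):=f_W(S\cup\{x\})-f_W(S)$ and $F_k:=\max_{|S|\le k}f_W(S)$. Thus $F_k/k$ is the optimal success probability for $k$ messages.

**Property 1.2** (Duality and optimality conditions, see [3, 6]). We have
$$f_W(S)=\min\{\operatorname{Tr}\rho:\ \rho\succcurlyeq W_x\ \forall x\in S\}.$$
The minimizer $\rho_S$ is unique, and every optimal POVM satisfies
$$\rho_S\Lambda_x=W_x\Lambda_x,\qquad \rho_S=\sum_{x\in S}W_x\Lambda_x=\sum_{x\in S}\Lambda_xW_x. \tag{1}$$

We put $\rho_\emptyset=0$. The two formulations show that $0\le f_W(x|S)\le\operatorname{Tr}W_x$ and that $f_{W\oplus W'}=f_W+f_{W'}$.

Inverses are taken on the support. Recall that $0\preccurlyeq A\preccurlyeq\sigma$ implies $A\sigma^{-1}A\preccurlyeq A$. Also, for $\sigma\succcurlyeq0$, we have $\sigma\succcurlyeq vv^\dagger$ if and only if $v$ is in the range of $\sigma$ and $v^\dagger\sigma^{-1}v\le1$.

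**Definition 1.3** (Greedy algorithm). Start from $S_0=\emptyset$. The set $S_{m+1}$ is obtained from $S_m$ by adding the first $x\notin S_m$ that maximizes $f_W(x|S_m)$; nothing is added once $S_m=X$. The *greedy ratio* $\gamma$ is the infimum of $f_W(S_k)/F_k$ over all channels and all $k\ge1$.

*Remark.* A rule for ties is needed, since the first step is always a tie. Our examples use this rule, while the guarantees of section 2 hold for any rule.

## 1.2 Known and new bounds

For classical channels $f_W$ is submodular, so $f_W(S_m)\ge(1-e^{-m/k})F_k$ [4, 7]. Submodularity fails for quantum outputs [5, 6]. Fawzi, Seif and Szilágyi [5] round a semidefinite relaxation instead, losing a factor logarithmic in the size of the channel. For the greedy algorithm, the worst pure real example in [6] has ratio about $0.753$. We know of no earlier example below $1-e^{-1}$, and of no published constant guarantee for this algorithm.

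We prove the following.

1. Every channel satisfies $f_W(S_m)\ge\frac{m}{m+k}F_k$ (theorem 2.3).
2. The greedy ratio satisfies $\frac12<\gamma<0.5091$ (theorem 2.4 and corollary 3.2).
3. For fixed $\epsilon\le\frac12$ and large $k$, the worst-case number of greedy steps needed to reach $(1-\epsilon)F_k$ lies between $(\frac1\epsilon-\frac98)k$ and $\lceil(\frac1\epsilon-1)k\rceil$ (corollary 3.2). Classically, $\lceil k\ln\frac1\epsilon\rceil$ steps are enough.
4. On pure real states, the worst-case ratio is at most $\frac58<1-e^{-1}$ (theorem 3.4).

We do not determine the exact value of either worst-case ratio.

# 2 Guarantee for the greedy algorithm

## 2.1 A replacement for submodularity

Bădoiu and Clarkson [2] analyse enclosing balls by showing that the center cannot move unless the radius grows. In the covering picture of [6], the next lemma is the analogous statement for quantum states.

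**Lemma 2.1.** If $\sigma\succcurlyeq0$ and $\sigma\succcurlyeq W_x$ for all $x\in S$, then
$$\big\|(\sigma-\rho_S)\sigma^{-1/2}\big\|_2^2\le\operatorname{Tr}\sigma-\operatorname{Tr}\rho_S .$$

*Proof.* By (1), the range of $\rho=\rho_S$ is contained in that of $\sigma$. So the left side equals $\operatorname{Tr}\sigma-2\operatorname{Tr}\rho+\operatorname{Tr}(\sigma^{-1}\rho^2)$. Using (1) again,
$$\operatorname{Tr}(\sigma^{-1}\rho^2)=\sum_{x\in S}\operatorname{Tr}(\sigma^{-1}\rho\Lambda_x\rho)=\sum_{x\in S}\operatorname{Tr}(\Lambda_xW_x\sigma^{-1}W_x)\le\sum_{x\in S}\operatorname{Tr}(\Lambda_xW_x)=\operatorname{Tr}\rho.\qquad\square$$

**Lemma 2.2.** Let the matrices $W_x$ be scaled so that $f_W(O)=1$ for some set $O$. Suppose that $y:=f_W(S)<1$ and $g\ge\sum_{x\in O}f_W(x|S)$. Then $g\ge(1-y)^2$, and
$$\|\rho_S-y\rho_O\|_1^2\le\frac{2(g+2)}{1-y^2}\Big(g-(1-y)^2\Big). \tag{2}$$

*Proof.* Write $s=1-y$, $\rho=\rho_S$ and $\sigma_x=\rho_{S\cup\{x\}}$. All sums are over $x\in O$. Let $(M_x)$ be a POVM and $\lambda\in\mathbb R$. Expanding the square and applying lemma 2.1 gives
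$$\sum\big\|(\sigma_x-\rho-\lambda M_x\sigma_x)\sigma_x^{-1/2}\big\|_2^2\le g-2\lambda\Big(\sum\operatorname{Tr}(M_x\sigma_x)-y\Big)+\lambda^2\sum\operatorname{Tr}(M_x^2\sigma_x). \tag{3}$$
With $\lambda=1$ and $M_x^2\preccurlyeq M_x$, we get for every POVM
$$\sum\operatorname{Tr}(M_x\sigma_x)\le g+2. \tag{4}$$

Now let $(\Lambda_x)$ be optimal for $O$ and put $E_x=\sigma_x-\rho-s\Lambda_x\sigma_x$. Define the nonnegative numbers
$$\alpha=\sum\|E_x\sigma_x^{-1/2}\|_2^2,\qquad\beta=\sum\operatorname{Tr}\big(\Lambda_x(\sigma_x-W_x)\big),\qquad\eta=\sum\operatorname{Tr}\big((\Lambda_x-\Lambda_x^2)\sigma_x\big).$$
Since $\sum\operatorname{Tr}(\Lambda_x\sigma_x)=1+\beta$, inequality (3) with $\lambda=s$ reads
$$\alpha+(1-y^2)\beta+s^2\eta\le g-s^2. \tag{5}$$
This proves the first claim.

For the second, expanding $\sum\Lambda_xE_x$ and using (1) gives
$$\rho-y\rho_O=y\sum\Lambda_x(\sigma_x-W_x)+s\sum(\Lambda_x-\Lambda_x^2)\sigma_x-\sum\Lambda_xE_x .$$
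Let $U$ be unitary and $M_x=U\Lambda_xU^\dagger$. For $0\preccurlyeq A\preccurlyeq\Lambda_x$ and $0\preccurlyeq B\preccurlyeq\sigma_x$, Cauchy–Schwarz gives
$$|\operatorname{Tr}(UAB)|^2\le\operatorname{Tr}(M_x\sigma_x)\operatorname{Tr}(AB),\qquad|\operatorname{Tr}(U\Lambda_xE_x)|^2\le\operatorname{Tr}(M_x\sigma_x)\,\|E_x\sigma_x^{-1/2}\|_2^2 .$$
We sum over $x$ with Cauchy–Schwarz and (4), then maximize over $U$:
$$\|\rho-y\rho_O\|_1\le\sqrt{g+2}\,\big(y\sqrt\beta+s\sqrt\eta+\sqrt\alpha\big).$$
By (5), the square of the last bracket is at most $\big(2+\frac{y^2}{1-y^2}\big)(g-s^2)$. This gives (2). $\square$

*Remark.* Submodularity would give $g\ge1-y$. A quadratic bound on the gain, with the resulting $1/\epsilon$ rate, also appears for greedy column subset selection [1], where it depends on the smallest singular value of the optimal columns.

## 2.2 Approximation ratio

**Theorem 2.3.** For every channel and all $m,k\ge1$, we have $f_W(S_m)\ge\frac m{m+k}F_k$.

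*Proof.* Let $O$ attain $F_k$, and divide all matrices by $F_k$. Let $y_i$ be the value of $S_i$ after this scaling. We may assume $y_m<1$. For $i<m$, the greedy rule lets us apply lemma 2.2 with $g_i=k(y_{i+1}-y_i)$. So $\delta_i:=g_i-(1-y_i)^2\ge0$. With $w_i=1/(1-y_i)$, we get
$$w_{i+1}-w_i\ge\frac{y_{i+1}-y_i}{(1-y_i)^2}\ge\frac{1+\delta_i}k. \tag{6}$$
Since $w_0=1$, we have $w_m\ge1+m/k$. $\square$

Section 3.1 comes within $0.01$ of the ratio $\frac12$. That gap cannot be closed by better examples alone.

**Theorem 2.4.** $\gamma>\frac12$.

*Proof.* We keep the previous notation and scaling. Suppose that $y_k\to\frac12$ along a sequence of instances, that is, $w_k\to2$.

Since $y_1\ge1/k$, inequality (6) gives $w_k\ge\frac k{k-1}+\frac{k-1}k=2+\frac1{k(k-1)}$, so $k\to\infty$. It also gives $\frac1k\sum_{i<k}\delta_i\to0$, and shows that $w_i-1-i/k$ is nonnegative and nondecreasing in $i$. Hence, uniformly in $i\le k$,
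$$y_i=\frac i{i+k}+o(1). \tag{7}$$

Choose $i\in[0.8k,0.85k]$ and $j\in[0.95k,k-1]$ with $\delta_i,\delta_j\to0$. By (7), eventually $y_j-y_i>0.02$. By (2), both $\|\rho_{S_i}-y_i\rho_O\|_1$ and $\|\rho_{S_j}-y_j\rho_O\|_1$ tend to $0$.

Let $(M_x)$ be optimal for $S_j$. Put $M=\sum_{x\in S_i}M_x$ and $v=\sum_{x\in S_i}\operatorname{Tr}(M_xW_x)$. By (1) and the feasibility of $\rho_{S_i}$,
$$\operatorname{Tr}(M\rho_{S_j})=v\le\operatorname{Tr}(M\rho_{S_i}).$$
So $(y_j-y_i)\operatorname{Tr}(M\rho_O)\le o(1)$, and therefore $v\to0$.

It follows that $S_j\setminus S_i$ has value at least $y_j-v\ge\frac{19}{39}-o(1)$, with at most $m=\lceil k/5\rceil$ elements. Theorem 2.3, with $m$ in place of $k$, gives $y_m\ge\frac{19}{78}-o(1)$. But (7) gives $y_m\to\frac16$, a contradiction. $\square$

# 3 Counter-examples to the ratio $1-e^{-1}$

Both examples rely on the same effect. Suppose that a whole orthonormal basis has been selected, each vector with weight $a$, and we add a vector of weight $b>a$. If it belongs to the basis, the gain is $b-a$. If it is unbiased to the basis and the dimension is large, the gain is only about $(b-a)^2/b$.

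## 3.1 General quantum case

Define the levels $a_0=0$ and $a_i=\frac{2i-1}{2i+1}$ for $i\ge1$. They satisfy
$$a_i-a_{i-1}=a_i(1-a_{i-1})^2. \tag{8}$$
Let $\ell$ be the function on $[0,1)$ that equals $(1-y)^2$ at the levels and is affine between them. Its slope on $[a_{i-1},a_i]$ is $-s_i$, where $s_i=2-a_{i-1}-a_i$. Put
$$T(y)=\int_0^y\frac{dw}{\ell(w)},\qquad t_i=T(a_i)-T(a_{i-1})=\frac2{s_i}\ln\frac{1-a_{i-1}}{1-a_i}.$$
We have $t_1=\frac65\ln\frac32>0.486$. For $i\ge2$ and $x=\frac1{2i}$,
$$t_i=(1-x^2)\frac{\operatorname{artanh}x}x\ge(1-x^2)\Big(1+\frac{x^2}3\Big)=1-\frac1{6i^2}-\frac1{48i^4}.$$
By convexity $\ell(y)\ge(1-y)^2$, so $\frac y{1-y}-T(y)$ is nondecreasing. Hence
$$\frac y{1-y}-T(y)\le\Big(\frac12-t_1\Big)+\sum_{i\ge2}(1-t_i)<0.014+0.108+0.002<\frac18. \tag{9}$$

In particular $T$ has an inverse $\Phi:[0,\infty)\to[0,1)$. It solves $y'=\ell(y)$, whereas the guarantee $t/(1+t)$ of theorem 2.3 solves $y'=(1-y)^2$.

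**Theorem 3.1.** Let $t,\delta>0$. For every large enough $k$, there is a channel such that $f_W(S_m)\le(\Phi(t)+\delta)F_k$ for all $m\le tk$.

**Corollary 3.2.**

1. $\gamma<0.5091$.
2. Let $0<\epsilon\le\frac12$. On every channel, $\lceil(\frac1\epsilon-1)k\rceil$ greedy steps reach the value $(1-\epsilon)F_k$. For every large enough $k$, some channel requires more than $(\frac1\epsilon-\frac98)k$ steps.

*Proof of Corollary.* (1) We have $t_1<1<t_1+t_2$. Solving $y'=\frac49-\frac{16}{15}(y-\frac13)$ from $y(t_1)=\frac13$ gives
$$\Phi(1)=\frac34-\frac5{12}\,e^{-16/15}\Big(\frac32\Big)^{32/25}=0.50904\ldots$$

(2) The upper bound is theorem 2.3. By (9), $T(1-\epsilon)>\frac1\epsilon-\frac98$. So $\Phi(\frac1\epsilon-\frac98)<1-\epsilon$, and theorem 3.1 applies with $\delta$ small. $\square$

We now build the channel. Fix $\lambda>1$ with $\Phi(\lambda t)<\Phi(t)+\delta$, then $n$ with $T(a_n)>\lambda t$, then numbers $\lambda=\lambda_1>\dots>\lambda_n>\lambda_{n+1}=1$. Let $L=\lfloor\sqrt k\rfloor$.

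The inputs will come in $n+1$ phases, with weights $b_i=a_i$ for $i\le n$ and $b_{n+1}=1$. The greedy algorithm will go through the first $n$ phases, and the last phase will be a good code.

**One cell.** Let $\mathsf X$ and $\mathsf Z$ be the shift and clock matrices on $\mathbb C^L$. On $(\mathbb C^L)^{\otimes(n+1)}$, with subscripts denoting tensor factors, define
$$U_j=\mathsf Z_j\prod_{i\le j-2}\mathsf X_i\quad(j\le n),\qquad U_{n+1}=\mathsf Z_{n+1}\prod_{i\le n}\mathsf X_i .$$
The spectral projectors of $U_j$ are $\Pi_{j,c}=\frac1L\sum_{q=0}^{L-1}e^{-2\pi\mathrm icq/L}U_j^q$ for $c\in[L]$, and each has rank $L^n$.

Let $i<j$. If $j=i+1\le n$, then $U_i$ and $U_j$ commute. Otherwise they commute up to a primitive $L$-th root of unity, so $\Pi_{i,c}U_j^q\Pi_{i,c}=0$ for $0<q<L$. In that case
$$\Pi_{i,c}\Pi_{j,c'}\Pi_{i,c}=\tfrac1L\Pi_{i,c}. \tag{10}$$
Consider the family $B_{i,c}=b_i\Pi_{i,c}/L^n$ and the sets $A_i=[i]\times[L]$, with $A_0=\emptyset$.

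**Lemma 3.3.** For $L$ large enough:

1. If $0\le i<n$ and $C\subseteq[L]$, then $f_B\big(A_i\cup(\{i+1\}\times C)\big)=La_i+|C|(a_{i+1}-a_i)$. In particular $f_B(A_i)=La_i$ for all $i\le n$.
2. If $0\le i<j\le n+1$, then $f_B\big((j,c)\,|\,A_i\big)\le\frac L{L-1}\,b_j(1-a_i)^2$.

*Proof.* (1) Let $Q=\sum_{c\in C}\Pi_{i+1,c}$. The matrix $(a_{i+1}Q+a_i(\mathbb 1-Q))/L^n$ is dual feasible and has the stated trace. This value is attained by the effects $\Pi_{i+1,c}$ for $c\in C$, together with $(\mathbb 1-Q)\Pi_{i,c}$ for $c\in[L]$ when $i\ge1$. These last effects are projectors because $U_i$ and $U_{i+1}$ commute.

(2) The case $i=0$ is clear, and the case $j=i+1\le n$ follows from part (1) and (8). Otherwise (10) holds. Write $a=a_i$ and $b=b_j>a$, and set
$$\sigma=b\,\Pi_{j,c}+\beta(\mathbb 1-\Pi_{j,c}),\qquad\beta=\frac{(L-1)ab}{Lb-a}.$$
For large $L$ we have $b\ge\beta\ge(1-\frac1L)a\ge a_{i-1}$. So $\sigma/L^n$ dominates $B_{j,c}$ and every $B_{i',c'}$ with $i'<i$. By (10),
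$$\Pi_{i,c'}\sigma^{-1}\Pi_{i,c'}=\Big(\frac1{Lb}+\frac{L-1}{L\beta}\Big)\Pi_{i,c'}=\frac1a\Pi_{i,c'},$$
so it also dominates every $B_{i,c'}$. The marginal value is therefore at most
$$b+(L-1)\beta-La=\frac{L(b-a)^2}{Lb-a}\le\frac L{L-1}\,b\Big(1-\frac ab\Big)^2\le\frac L{L-1}\,b(1-a)^2.\qquad\square$$

We take a direct sum of such cells. As in the classical tight examples of [6], each greedy choice meets all parts of the good code equally.

*Proof of Theorem 3.1.* **The weights.** For $i\le n$, let $N_i=\lceil Lt_i/\lambda_i\rceil$. Take points $a_{i-1}=y_{i,0}<\dots<y_{i,N_i}=a_i$ such that
$$T(y_{i,r})-T(y_{i,r-1})=t_i/N_i\le\lambda/L. \tag{11}$$
Then $\ell(y_{i,r})=e^{-s_it_i/N_i}\ell(y_{i,r-1})$, so
$$y_{i,r}-y_{i,r-1}=\kappa_i\,\ell(y_{i,r-1}),\qquad\kappa_i:=\frac{1-e^{-s_it_i/N_i}}{s_i}. \tag{12}$$
The numbers $p_{i,r}=(y_{i,r}-y_{i,r-1})/(a_i-a_{i-1})$ form a probability distribution on $[N_i]$, and they decrease with $r$.

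For the last phase, put $N_{n+1}=L$ and $p_{n+1,r}=\kappa_{n+1}=1/L$. By (8) and (12), for all $i\le n+1$,
$$b_ip_{i,r}\le\kappa_i,\qquad L\kappa_i\to\lambda_i\quad(L\to\infty). \tag{13}$$

**The channel.** A cell is a tuple $\omega\in\prod_{i\le n+1}[N_i]$, and its weight is $p(\omega)=\prod_ip_{i,\omega_i}$. For $i\le n+1$, $r\in[N_i]$ and $c\in[L]$, define
$$\widetilde W_{i,r,c}=\bigoplus_\omega\mathbf 1[\omega_i=r]\;p(\omega)\,B_{i,c}.$$
Its trace $b_ip_{i,r}$ is at most $1$ for large $L$. We add one dimension and set $W_x=\widetilde W_x\oplus(1-\operatorname{Tr}\widetilde W_x)$. We also add an input $\bot$ with $W_\bot=0\oplus1$. It comes first, and the triples follow in lexicographic order.

The greedy algorithm starts with $\bot$. Since $f_W(S\cup\{\bot\})=1+f_{\widetilde W}(S)$, all later marginal values are those of $f_{\widetilde W}$, and they can be computed cell by cell.

**The greedy run.** We show by induction that the triples of phases $1,\dots,n$ are selected in order. Suppose that the selected inputs are exactly those before $(i,r,c)$, with $i\le n$. Then the nonzero selected matrices in a cell $\omega$ are indexed by:

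- $A_i$, if $\omega_i<r$;
- $A_{i-1}\cup(\{i\}\times[c-1])$, if $\omega_i=r$;
- $A_{i-1}$, if $\omega_i>r$.

Write $y=y_{i,r-1}$. By lemma 3.3(1), an unselected triple $(i,r',c')$ has marginal value $(a_i-a_{i-1})p_{i,r'}$. This is largest for $r'=r$, where it equals $\kappa_i\ell(y)$.

Now take a triple $(j,r',c')$ with $j>i$. The coordinates $\omega_i$ and $\omega_j$ are independent under $p$, and the event $\omega_i<r$ has probability $u=(y-a_{i-1})/(a_i-a_{i-1})$. We use lemma 3.3(2) on the cells with $\omega_i\ne r$, and the trace bound on the others. The marginal value is at most
$$b_jp_{j,r'}\Big[\tfrac L{L-1}\big(u(1-a_i)^2+(1-u)(1-a_{i-1})^2\big)+p_{i,r}\Big]\le\kappa_j\Big[\tfrac L{L-1}\ell(y)+p_{i,r}\Big].$$
Here $\ell(y)\ge(1-a_n)^2$. By (13), $p_{i,r}\le3\kappa_i\to0$ and $\kappa_j/\kappa_i\to\lambda_j/\lambda_i<1$. So for $L$ large, independently of the triples, this bound is less than $\kappa_i\ell(y)$. The next choice is thus $(i,r,c)$.

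**The ratio.** Just after $(i,r,L)$ is selected, the value is $1+Ly_{i,r}$. By (11), each group of $L$ steps increases $T(y_{i,r})$ by at most $\lambda/L$. The first $n$ phases contain at least $LT(a_n)/\lambda$ groups, which exceeds $\lceil tk/L\rceil$ for large $k$. Hence, for $m\le tk$,
$$f_W(S_m)\le1+L\,\Phi\Big(\frac\lambda L\Big\lceil\frac{tk}L\Big\rceil\Big)=L\big(\Phi(\lambda t)+o(1)\big).$$
The $L^2\le k$ matrices $\widetilde W_{n+1,r,c}$ have orthogonal supports and trace $1/L$, so $F_k\ge L$. We conclude by the choice of $\lambda$. $\square$

## 3.2 Pure real quantum case

The previous states have large rank, whereas the search for a counter-example in [6, section 2.2.2] is among pure real states. That class contains one as well.

**Theorem 3.4.** Let $\delta>0$. For every large enough power of two $k$, there is a channel of pure real states in dimension $k+1$ such that $f_W(S_k)\le(\frac58+\delta)F_k$.

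The greedy algorithm will select basis vectors with varying weights, squeezed towards a common direction. The good code will be a rescaled Hadamard basis. The next lemma supplies the weights.

**Lemma 3.5.** There are continuous functions $h,H:[0,1]\to(0,1]$ with $h(1)=1$ and $H(0)=\frac58$ such that, for $0\le z<1$,
$$\int_z^1\frac{2\zeta\,d\zeta}{h(\zeta)}=\frac{1-z^2}{H(z)}\qquad\text{and}\qquad h(z)>z+(1-H(z))^2. \tag{14}$$

*Proof.* Let $N=5+25z+16z^2+2z^3$ and $Q=7+31z+45z^2+13z^3$. We take
$$H=\frac N{8(1+5z)},\qquad h=\frac{N^2}{24Q}.$$
Both are positive and $H(0)=\frac58$. The bounds $H,h\le1$ and the value $h(1)=1$ follow from
$$1-H=\frac{(1-z)(3+18z+2z^2)}{8(1+5z)},\qquad1-h=\frac{(1-z)(143+637z+932z^2+424z^3+68z^4+4z^5)}{24Q}.$$
The derivative of $(1-z^2)/H$ is $-48zQ/N^2=-2z/h$, which gives the integral. Finally,
$$h-z-(1-H)^2=\frac{(1-z)P}{192\,Q\,(1+5z)^2},$$
where
$$P=11-60z-466z^2+2968z^3+11435z^4+5284z^5+5928z^6+2392z^7+156z^8 .$$
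The first four terms of $P$ sum to $(1-7z)^2(7+60z)+(4-22z+31z^2)+28z^3$. The middle quadratic has discriminant $-12$, so $P>0$ on $[0,1]$. $\square$

**The weights.** Let $n$ be a power of two, and consider the measure $d\tau=2z\,dz/h(z)^2$ on $[0,1]$. Choose $1=z_0>\dots>z_n=0$ so that all the intervals $I_b=[z_b,z_{b-1}]$ have the same measure $\Delta$. Put
$$h_b=\max_{I_b}h,\qquad\nu_b=z_{b-1}^2-z_b^2=\int_{I_b}h^2\,d\tau .$$
Then $h_1=1$ and $\sum_b\nu_b=1$.

By (14), $\int_0^1h\,d\tau=\frac85$. So the Riemann sums $\Delta\sum_bh_b$ tend to $\frac85$ as $n\to\infty$. By Cauchy–Schwarz on each interval, $\sum_b\sqrt{\nu_b\Delta}\ge\frac85$. We can therefore fix $n$ such that
$$\frac{\sum_bh_b}{\big(\sum_b\sqrt{\nu_b}\big)^2}<\frac58+\delta. \tag{15}$$

**The channel.** Let $k=nL$, with $L$ a large power of two. Take an orthonormal basis of $\mathbb R^{k+1}$ consisting of $e_0$ and vectors $e_{b,j}$, for $b\in[n]$ and $j\in[L]$. Let $\chi$ and $\xi$ be $\pm1$ Hadamard matrices of orders $n$ and $L$, where the first row of $\xi$ is constant. The states are the unit vectors
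$$g_{b,j}=\sqrt{1-h_b}\,e_0+\sqrt{h_b}\,e_{b,j}\qquad(b\in[n],\ j\in[L]),$$
$$\psi_{p,q}=\sum_{b,j}\sqrt{\nu_b/L}\;\chi_{p,b}\,\xi_{q,j}\,e_{b,j}\qquad(p\in[n],\ 2\le q\le L).$$
Let $G$ be the set of the $k$ vectors $g_{b,j}$. They come first in the order, and we call $\{g_{b,j}\}_{j\in[L]}$ the *block* $b$.

**Lemma 3.6.** The following holds for $L$ large enough. If $1\le c<n$ and $S\subseteq G$ contains the blocks $1,\dots,c$, then $f_W(\psi_{p,q}|S)<h_{c+1}$ for all $p,q$.

*Proof.* Let $u=1-z_c^2$ and $\mu_b=\nu_b/u$ for $b\le c$. Then $\sum_{b\le c}\mu_b=1$, and (14) gives $\sum_{b\le c}\mu_b/h_b\le1/H(z_c)$. By the inequality in (14), we can fix $\theta\in(0,H(z_c))$, independent of $L$ and $S$, such that
$$z_c+(1-\theta)^2<h(z_c)\le h_{c+1}. \tag{16}$$
We will turn $\rho_S$ into a dual solution that also covers $\psi=\psi_{p,q}$, at a cost of $z_c+(1-\theta)^2$.

For $b\le c$, let $V_b$ be the span of the differences $e_{b,j}-e_{b,j'}$, let $P_b$ be its projector, and let $V=\bigoplus_{b\le c}V_b$. By uniqueness, $\rho_S$ commutes with the permutations of $e_{b,1},\dots,e_{b,L}$. Each difference spans the $(-1)$-eigenspace of a transposition, so it is an eigenvector of $\rho_S$. By symmetry, its eigenvalue $r_b$ depends only on $b$. Thus, on $V\oplus V^\perp$,
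$$\rho_S=R\oplus\rho^\perp,\qquad R=\sum_{b\le c}r_bP_b .$$
Compressing the constraint of $g_{b,j}$ to $V_b$ gives $r_b\ge h_b(1-\frac1L)$.

Since row $q$ of $\xi$ sums to zero, the component of $\psi$ on the first $c$ blocks lies in $V$. Write it as $\sqrt u\,\varphi$, where $\varphi$ is a unit vector. Define
$$r_b'=r_b-\frac{\theta(1-\theta)\mu_b}{L-1},\qquad R'=\sum_{b\le c}r_b'P_b,\qquad\sigma_V=R'+(1-\theta)\varphi\varphi^\dagger .$$
We have $r_b'\ge h_b-2/L$. So for $L$ large, independently of $S$, all $r_b'$ are positive and
$$\eta:=\varphi^\dagger R'^{-1}\varphi=\sum_{b\le c}\frac{\mu_b}{r_b'}\le\frac1\theta .$$
Hence $R'\succcurlyeq\theta\varphi\varphi^\dagger$. As $\dim V_b=L-1$, we obtain
$$\sigma_V\succcurlyeq\varphi\varphi^\dagger,\qquad\operatorname{Tr}\sigma_V-\operatorname{Tr}R=(1-\theta)^2. \tag{17}$$

Next we check that $\sigma_V\oplus\rho^\perp$ is feasible for $S$. Let $v=P_be_{b,j}$ with $b\le c$. Then $\|v\|^2=1-\frac1L$ and $|v^\dagger\varphi|^2=\mu_b/L$. Also $\frac{1-\theta}{1+(1-\theta)\eta}\ge\theta(1-\theta)$. The Sherman–Morrison formula and the convexity of $1/r$ give
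$$v^\dagger\sigma_V^{-1}v=\frac{\|v\|^2}{r_b'}-\frac{1-\theta}{1+(1-\theta)\eta}\cdot\frac{\mu_b}{L\,r_b'^2}\le\|v\|^2\Big(\frac1{r_b'}-\frac{r_b-r_b'}{r_b'^2}\Big)\le\frac{\|v\|^2}{r_b}=v^\dagger R^{-1}v .$$
The component in $V$ of any $g\in S$ is zero or a multiple of such a $v$. Moreover $\sigma_V\oplus\rho^\perp$ and $\rho_S$ have the same range. So $g^\dagger(\sigma_V\oplus\rho^\perp)^{-1}g\le g^\dagger\rho_S^{-1}g\le1$, which proves feasibility.

Finally, add the positive part of $\psi\psi^\dagger-\varphi\varphi^\dagger$, whose trace is $\sqrt{1-|\varphi^\dagger\psi|^2}=z_c$. By (17), the resulting matrix also dominates $\psi\psi^\dagger$, and its trace is $f_W(S)+(1-\theta)^2+z_c$. We conclude by (16). $\square$

*Proof of Theorem 3.4.* Suppose that the current greedy set $S$ is strictly contained in $G$. Let $b$ be the first block not contained in $S$, and take $g_{b,j}\notin S$.

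All vectors of $S$ are orthogonal to $e_{b,j}$. So we can compress an optimal POVM for $S$ to $e_{b,j}^\perp$ without loss, and add the effect $e_{b,j}e_{b,j}^\dagger$. This shows that $f_W(g_{b,j}|S)\ge h_b$.

If $b=1$, this value is $1$, which is the largest possible, and ties go to $G$. If $b>1$, every $\psi_{p,q}$ has a smaller marginal value by lemma 3.6. In both cases the next choice lies in $G$. Therefore $S_k=G$.

For any POVM indexed by $G$, the triangle inequality gives
$$\Big(\sum_{b,j}\|\Lambda_{b,j}^{1/2}g_{b,j}\|^2\Big)^{1/2}\le\Big(\sum_{b,j}\|\Lambda_{b,j}^{1/2}e_0\|^2\Big)^{1/2}+\Big(\sum_{b,j}h_b\Big)^{1/2}=1+\Big(L\sum_bh_b\Big)^{1/2}.$$

On the other hand, decode the $n(L-1)\le k$ states $\psi_{p,q}$ with the orthonormal vectors $k^{-1/2}\sum_{b,j}\chi_{p,b}\,\xi_{q,j}\,e_{b,j}$. Each state is decoded correctly with probability $\frac1n\big(\sum_b\sqrt{\nu_b}\big)^2$. Hence
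$$\frac{f_W(S_k)}{F_k}\le\frac{\Big(1+\sqrt{L\sum_bh_b}\Big)^2}{(L-1)\big(\sum_b\sqrt{\nu_b}\big)^2}.$$
By (15), this is less than $\frac58+\delta$ for $L$ large enough. $\square$
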